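# Supervisory Control Synthesis of Timed Automata When Forcing Needs an Unknown Response Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A supervisor for a timed automaton (TA) can preempt the passage of time by forcing an event. The synthesis method of Rashidinejad, Reniers and Fabian lets it do so arbitrarily fast. Here an event can be forced only after designated clocks have reached a response time $\delta$, which is not given in advance. Plants are deterministic, fully observed TA with integer constants, and disabling remains instantaneous. We prove that it is EXPTIME-complete to decide whether a controllable and nonblocking supervisor exists for some $\delta>0$. If one exists, a doubly exponentially small $\delta$ suffices, and some plants need one that small. The union of the behaviors of all these supervisors is generated by a TA that can be computed in exponential time. One of the supervisors is maximally permissive among them exactly when this union is attained at $\delta=1/2$, and this too is decidable in exponential time.

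## I. Introduction

Supervisory control theory [1] asks for a supervisor that keeps a discrete-event plant nonblocking, never disables an uncontrollable event, and interferes as little as possible. In a timed plant, disabling is often not enough, because harm can come from waiting. Brandin and Wonham [2] therefore let the supervisor force certain events before a discrete clock ticks. Forcing has recently been studied for untimed plants as well, under full [3] and partial observation [4].

The standard model for dense time is the timed automaton (TA) [5]. Its control was first studied through the region graph [6] and through timed games [7]. Rashidinejad, Reniers and Fabian [8] treat TA with forcible events. Their main result is an algorithm that strengthens guards and invariants to obtain a controllable, nonblocking and maximally permissive supervisor.

In [8], forcing needs no preparation. The supervisor may have to force an event immediately after a sensor reading, or ever sooner after successive readings. Cassez, Henzinger and Raskin [9] showed that a dense-time controller can be obliged to act faster and faster even in the absence of Zeno behavior. They proposed to ask for a controller with some unknown sampling rate, and proved that question undecidable.

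A milder demand is a lower bound on the response time. Chatterjee, Henzinger and Prabhu [10] solve timed games in which the response time and the jitter are known rational numbers. An unknown bound appears in robust synthesis [11]–[13], where an opponent perturbs the delays proposed by the controller. These works produce winning strategies rather than maximally permissive nonblocking supervisors. We know of no earlier procedure that decides whether some positive response time is enough when uncontrollable events may occur at arbitrary instants.

This paper adds a response time $\delta$ to the problem of [8]. That problem is the case $\delta=0$, with controllability read as in Remark 1. For a given rational $\delta$, a routine fixed point yields the maximally permissive supervisor (Theorem 1). The new results concern an unknown $\delta$. For deterministic, fully observed plants with integer constants:

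- the existence of a supervisor for some $\delta>0$ is EXPTIME-complete (Theorem 2),
- one TA, computable in exponential time, generates the union of the behaviors of all these supervisors (Theorem 3),
- a maximally permissive one among them exists exactly when $\delta=1/2$ already gives that union (Theorem 4), and
- a doubly exponentially small $\delta$ suffices whenever any does, and can be necessary (Theorems 2 and 5).

The closest technique is that of Exibard, Filiot and Khalimov [14] for register games over $(\mathbb N,\le)$. Those games are decidable when only one player chooses numbers, and undecidable when both do. From [14] we take the use of monotone chains and the insertion of new values at midpoints. The passage from "finite" to "bounded" through a finite-memory strategy also appears in [15]. In our problem both players choose instants. The additional step is to let the supervisor locate the plant's instants by finitely many comparisons with markers of its own, so that only the markers need to stay apart.

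Section II gives the definitions, and Section III the synthesis results. Section IV studies a plant that needs a very small response time, and Section V concludes. Lemmas and proofs are collected in the appendices.

## II. Preliminaries

A clock constraint over a finite nonempty set $C$ of clocks is a Boolean combination of atoms $x\bowtie j$ and $x-y\bowtie j$, where $x,y\in C$, ${\bowtie}\in\{<,=,>\}$ and $j\in\mathbb N$.

**Definition 1 (Plant [5], [8]).** A plant is a TA $G=(C,L,\Sigma,E,L_m,l_0,I)$. Here $L$ and $\Sigma$ are finite sets of locations and events, $L_m\subseteq L$ holds the marked locations, and $l_0$ is the initial location. The invariant $I(l)$ is a clock constraint. Each of the finitely many edges $(l,\sigma,\varphi,Z,l')\in E$ has a guard $\varphi$ and resets the clocks in $Z\subseteq C$. The plant is deterministic: distinct edges with the same source and event have disjoint guards. ∎

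A *state* is a pair $s=(l,u)$ with $u:C\to\mathbb R_{\ge0}$ and $u\models I(l)$. It is marked if $l\in L_m$. We assume that $s_0=(l_0,\mathbf 0)$ is a state. An edge is enabled at $s$ if it leaves $l$, its guard holds, and the target invariant holds after the reset. Write $s+t=(l,u+t)$ and $s+[0,\Delta]=\{s+t:0\le t\le\Delta\}$. A delay $\Delta$ is possible at $s$ if $s+[0,\Delta]$ consists of states.

The words over $\Sigma\cup\mathbb R_{\ge0}$ that can be executed from $s$ form the language $\mathcal L(G,s)$, and $s\cdot w$ is the state reached by $w$. For a set $X$ of states, $G|X$ keeps the event transitions between states of $X$ and the delays with $s+[0,\Delta]\subseteq X$.

All events are observable. The sets $\Sigma_{uc}$ of uncontrollable events and $\Sigma_{for}$ of forcible events may overlap. Requirements are assumed to be folded into the plant as blocking locations, as in [8, Sec. IV].

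**Definition 2 (Behavior).** A behavior from $s$ is a nonempty prefix-closed set $K\subseteq\mathcal L(G,s)$ such that $w\Delta\in K$ implies $w\Delta'\in K$ for $0\le\Delta'\le\Delta$. ∎

Let $S$ be a TA supervisor over $\Sigma$, and let $S\|G$ be the synchronous product with shared clocks [8]. Its language $\mathcal L(S\|G)$ is a behavior from $s_0$. We compare with all behaviors, so competing supervisors need not be TA.

**Definition 3 (Response Clocks).** Each $f\in\Sigma_{for}$ comes with a set $D(f)\subseteq C$ of response clocks. The event $f$ is *$\delta$-ready* at $(l,u)$ if $u(x)\ge\delta$ for all $x\in D(f)$. ∎

A response clock that is reset by a sensor event models a reaction time. One that is reset by $f$ itself keeps forced occurrences of $f$ at least $\delta$ apart. Such clocks can be added to any plant without changing its language.

**Definition 4 ($\delta$-Proper Behavior).** For $\delta\ge0$, a behavior $K$ from $s$ is $\delta$-proper if every $w\in K$ satisfies the following.

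- **(P1)** If $\sigma\in\Sigma_{uc}$ and $w\sigma\in\mathcal L(G,s)$, then $w\sigma\in K$.
- **(P2)** If $w\Delta\in\mathcal L(G,s)\setminus K$ for a delay $\Delta$, then $w\Delta'f\in K$ for some $\Delta'\le\Delta$ and some $f\in\Sigma_{for}$ that is $\delta$-ready at $s\cdot w\Delta'$.
- **(P3)** Some extension of $w$ in $K$ reaches a marked state.

A supervisor is $\delta$-proper if its behavior is. ∎

Conditions (P1) and (P2) are controllability, and (P3) is nonblockingness. An event that is not yet ready may be enabled, but the supervisor cannot rely on it to preempt time.

**Remark 1.** Definition 9 in the arXiv version of [8] asks for a forcible event at the start of the refused delay. Taken literally, this excludes the bus-pedestrian supervisor of that paper, which refuses the delay 2 at time 0 although *jump* is enabled only from time 1. Condition (P2) with $\delta=0$ is a reading that admits this supervisor. Since (P2) applies again after every permitted delay, forcing must be available at the deadline or arbitrarily close to it.

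**Example 1 (Drifting Cycle, adapted from [9]).** The plant has the edges

$$l_0\xrightarrow{\,c,\ z>0\wedge x<1,\ y:=0\,}l_1\xrightarrow{\,a,\ x=1,\ x:=0\,}l_2\xrightarrow{\,b,\ y=1,\ z:=0\,}l_0 .$$

The invariants of $l_0,l_1,l_2$ are *true*, $x\le1$ and $y\le1$, and only $l_2$ is marked. The events $a$ and $b$ are uncontrollable. The event $c$ is controllable and is the only forcible event, with $D(c)=\{z\}$.

Strengthening the invariant of $l_0$ to $x<1$ gives a $0$-proper supervisor. Under it, $c$ occurs once per time unit and never at the same instant as $b$. Example 2 shows that nevertheless no positive response time is enough.

Let $n=|C|$, and let $k\ge1$ bound the constants of $G$. The size $|G|$ counts constants in binary, and *exponential* means $2^{\mathrm{poly}(|G|)}$.

**Definition 5 (Regions).** Write $(l,u)\sim(l,v)$ if $u$ and $v$ satisfy the same atoms with constants at most $k$. The class $[s]$ is the region of $s$. ∎

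These are the extended regions of [8] with a common ceiling. They are convex, they are respected by resets, and there are at most $|L|(4k+3)^{(n+1)^2}$ of them.

## III. Synthesis with a Response Time

### A. Problem Formulation

Given $G$, $\Sigma_{uc}$, $\Sigma_{for}$ and $D$, the tasks are:

- to decide whether a $\delta$-proper supervisor exists for some $\delta>0$, and to find such a $\delta$,
- to describe everything that these supervisors permit, and
- to decide whether one of them is maximally permissive among them all.

### B. Good State Condition

**Definition 6 ($\delta$-Proper Set).** A set $X$ of states is $\delta$-proper if every $s\in X$ satisfies the following.

- **(X1)** Every uncontrollable event enabled at $s$ leads into $X$.
- **(X2)** If $\Delta$ is possible at $s$ and $s+[0,\Delta]\not\subseteq X$, then there is $\Delta'\le\Delta$ such that $s+[0,\Delta']\subseteq X$ and a $\delta$-ready forcible event leads from $s+\Delta'$ into $X$.
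- **(X3)** A marked state is reachable from $s$ in $G|X$. ∎

**Property 1 (Good States).** For every $\delta\ge0$ there is a largest $\delta$-proper set $W_\delta$, and $W_\delta\supseteq W_{\delta'}$ for $\delta\le\delta'$. A $\delta$-proper behavior from $s$ exists iff $s\in W_\delta$. In that case $\mathcal L_\delta(s):=\mathcal L(G|W_\delta,s)$ is the largest one.

*Proof.* See Appendix B-A. ∎

Put $\mathcal L_\delta(s)=\emptyset$ for $s\notin W_\delta$, and write

$$\mathcal L_\delta=\mathcal L_\delta(s_0),\qquad \mathcal L_+=\bigcup_{\delta>0}\mathcal L_\delta .$$

**Example 2 (Good States of the Drifting Cycle).** Let $\delta>0$, and suppose that $W_\delta$ contains a state at $l_0$ with $z=0$ and $x=\xi$. The states at $l_0$ with $x\ge1$ are blocking. By (X2), $c$ therefore leads into $W_\delta$ after some delay $d\ge\delta$. The rest of the cycle cannot be prevented, and it returns to $l_0$ with $z=0$ and $x=\xi+d$. Repeating this reaches $x\ge1$, a contradiction. Thus $\mathcal L_0\ne\emptyset$ but $\mathcal L_+=\emptyset$.

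### C. Gap Condition

The unknown $\delta$ is handled by a game on fractional parts of instants. Let $R$ be a finite set of registers, two of which are the constants $\bot$ and $\top$. A *valuation* is a map $\nu:R\to[0,1]$ with $\nu(\bot)=0$ and $\nu(\top)=1$. Its *type* is the total preorder that it induces on $R$. Let $\gamma(\nu)$ be the least positive difference between its values.

We often use *density*: if a type $o$ agrees with the type of $\nu$ outside one nonconstant register, then changing $\nu$ at that register alone produces the type $o$.

**Definition 7 (Gap Game).** A gap game is a finite graph without dead ends, with vertex set $Q$ and accepting set $F\subseteq Q$. Each vertex $q$ has an owner (Eve or Adam), a type $o(q)$, and a set of *claims* $(a,b)\in R\times R$. Each edge $(q,r,q')$ names a nonconstant register $r$ outside which $o(q)$ and $o(q')$ agree.

A position is a pair $(q,\nu)$ with $\nu$ of type $o(q)$. The owner of $q$ chooses an edge $(q,r,q')$ and a new value of $r$ that produces the type $o(q')$. Eve *wins with margin $\delta$* if she has a strategy under which $F$ is visited infinitely often and $\nu(b)-\nu(a)\ge\delta$ for every claim $(a,b)$ at every position visited. ∎

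**Property 2 (Solving Gap Games).** In time $(|Q|\,|R|^{|R|})^{O(|R|)}$ one can compute a set $Q_+\subseteq Q$ and an integer $B\le|Q|\,|R|^{O(|R|)}$ such that, for every position $(q,\nu)$:

1. if Eve wins with some positive margin, then $q\in Q_+$;
2. if $q\in Q_+$, then Eve wins with margin $\gamma(\nu)4^{-B}$.

*Proof.* See Appendix B-B. ∎

A delay passes through infinitely many states, and they must all be good for the same $\delta$. Call $(s,\Delta)$ *sustainable* if $s+[0,\Delta]\subseteq W_\delta$ for some $\delta>0$. In that case the pair of regions $([s],[s+\Delta])$ is also called sustainable.

**Property 3 (Sustainable Delays).**

1. Whether $(s,\Delta)$ is sustainable depends only on $([s],[s+\Delta])$.
2. The sustainable pairs of regions can be computed in exponential time.
3. An integer $N\le2^{\mathrm{poly}(|G|)}$ can be computed in exponential time such that $\mathcal L_+\ne\emptyset$ implies $s_0\in W_{2^{-N}}$.

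*Proof.* See Appendix B-C. ∎

### D. Synthesis

**Algorithm 1 (Supervisor $S_\delta$ for rational $\delta\ge0$).**

1. Scale time so that $\delta$ and all constants are integers, and let $k$ bound them all.
2. Let $X$ be the set of all states.
3. Remove the regions of $X$ that violate (X1), (X2) or (X3). Repeat until none is removed.
4. In a copy of $G$, replace each invariant $I(l)$ by the disjunction of the regions of $X$ at $l$. Undo the scaling.

**Algorithm 2 (Limit Supervisor $S_+$).**

1. Compute the sustainable pairs of regions.
2. Take as locations the regions $\rho$ with $(\rho,\rho)$ sustainable. Mark those whose plant location is marked. The initial location is $[s_0]$; if it is absent, report $\mathcal L_+=\emptyset$.
3. Let the invariant of $\rho$ be the disjunction of the regions $\rho'$ with $(\rho,\rho')$ sustainable.
4. For each such $\rho'$, consider each plant edge $(l,\sigma,\varphi,Z,l')$ enabled in $\rho'$. If it leads to a region $\rho''$ that is a location, add the edge $(\rho,\sigma,\rho',Z,\rho'')$.

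The theorems below hold for every plant as in Section II.

**Theorem 1 (Given Response Time).** Let $\delta\ge0$ be rational. Algorithm 1 computes $W_\delta$ in time exponential in $|G|$ and the bit length of $\delta$. If $s_0\in W_\delta$, then $\mathcal L(S_\delta\|G)=\mathcal L_\delta$. Thus $S_\delta$, a TA with rational constants, is a maximally permissive $\delta$-proper supervisor.

*Proof.* See Appendix B-D. ∎

**Theorem 2 (Unknown Response Time).** Deciding whether a $\delta$-proper supervisor exists for some $\delta>0$ is EXPTIME-complete. If one exists, then one exists for $\delta=2^{-N}$, where $N\le2^{\mathrm{poly}(|G|)}$ is computable in exponential time.

*Proof.* See Appendix B-E. ∎

**Theorem 3 (Limit Supervisor).** Algorithm 2 runs in exponential time. If $\mathcal L_+\ne\emptyset$, it returns a $0$-proper supervisor $S_+$ with $\mathcal L(S_+\|G)=\mathcal L_+$. This supervisor uses only the clocks of $G$ and integer constants at most $k$.

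*Proof.* See Appendix B-F. ∎

**Theorem 4 (Maximal Permissiveness).** Let $\mathcal L_+\ne\emptyset$. The behaviors from $s_0$ that are $\delta$-proper for some $\delta>0$ have a largest member iff $\mathcal L_+=\mathcal L_{1/2}$. This equality is decidable in exponential time. When it holds, $S_{1/2}$ generates the largest member.

*Proof.* See Appendix B-G. ∎

**Example 3 (A Limit That Is Not Attained).** Take three locations with invariant *true*, of which the first is initial and the first and third are marked. A controllable, nonforcible event *start* resets $z$ and leads from the first to the second. A forcible event $f$, with $D(f)=\{z\}$ and guard $x\le1$, leads from the second to the third.

For $0<\delta\le1$, $S_\delta$ permits *start* up to time $1-\delta$. The limit $S_+$ permits it at every time before 1, so there is no largest member. The supervisor $S_0$ also permits it at time 1, which no supervisor with a positive response time does.

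**Remark 2.** Running Algorithm 1 with the value $2^{-N}$ of Theorem 2 may take doubly exponential time. The procedures of Theorems 2–4 do not need that run.

## IV. Case Study

For $M\ge1$, the plant $G_M$ has clocks $x,y,z,e$ and locations $l_0,\dots,l_5$, of which only $l_5$ is marked. The invariants of $l_0,l_1,l_2,l_3$ are $y\le1$, $y\le2$, $x\le2$ and $z\le2$. The other two invariants are *true*.

| Edge | Event | Guard | Reset | Kind |
|---|---|---|---|---|
| $l_0\to l_1$ | *cut* | $e<2M$ | $z$ | uncontrollable |
| $l_1\to l_2$ | *left* | $z=1$ | $y$ | controllable, forcible, $D=\emptyset$ |
| $l_1\to l_3$ | *right* | $y=2$ | $y$ | controllable |
| $l_2\to l_0$ | *back* | $x=2$ | $x$ | uncontrollable |
| $l_3\to l_0$ | *back* | $z=2$ | $x$ | uncontrollable |
| $l_0\to l_4$ | *test* | $e\ge2M$ | none | uncontrollable |
| $l_4\to l_5$ | *fire* | $y\le1$ | none | controllable, forcible, $D=\{x\}$ |

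In $l_0$, the instants $x=0$ and $y=1$ delimit a window. The plant cuts this window $M$ times, and each time the supervisor keeps one part. At the end, *fire* must be forced inside what remains.

**Theorem 5 (Necessary Speed).** The plant $G_M$ has size $O(\log(2M))$, and it has a $\delta$-proper supervisor iff $\delta\le2^{-M}$.

*Proof.* See Appendix B-H. ∎

Hence the doubly exponential bound of Theorem 2 cannot be made singly exponential, even for four clocks and six locations.

## V. Conclusion and Future Work

For deterministic, fully observed TA with integer constants, we have shown how to decide in exponential time whether nonblocking supervision is possible with a positive response time for forcing. Within the same bound one obtains a TA for everything that such supervisors permit, and one learns whether a single one of them permits it all.

The algorithms use regions, so unlike that of [8] they are not free of abstraction. They also do not compute the best possible response time. A symbolic implementation, the optimal response time, and delays in observation or disabling are left open.

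## Appendix A. Technical Lemmas

The lemmas use Property 1, whose proof does not depend on them.

A *time change* is an increasing piecewise linear bijection $h:\mathbb R\to\mathbb R$ with $h(0)=0$ and $h(t+1)=h(t)+1$. Such maps are a standard tool for TA; see [16]. Let $c(h)\in(0,1]$ be the least slope of $h$. The word $h(w)$ is obtained from $w$ by replacing each delay from instant $t$ to instant $t'$ by $h(t')-h(t)$. We say that $h$ *matches* $(l,u)\sim(l,v)$ if $h(-u(x))=-v(x)$ whenever $u(x)\le k$.

Let $\mathrm{sep}(l,v)$ be the least distance between distinct points of
$$\mathbb Z\cup\bigcup_{x:\,v(x)\le k}\bigl(\mathbb Z-v(x)\bigr).$$

**Lemma 1 (Time Changes).** Let $s\sim s'$ be states.

1. Some time change $h$ with $c(h)\ge\mathrm{sep}(s')$ matches $s\sim s'$. The function $\mathrm{sep}$ is positive and continuous on each region.
2. Every matching $h$ maps $\mathcal L(G,s)$ bijectively onto $\mathcal L(G,s')$, with $s\cdot w\sim s'\cdot h(w)$. For $\delta\le1$, it maps $\mathcal L_\delta(s)$ into $\mathcal L_{c(h)\delta}(s')$.

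*Proof.* Let $s=(l,u)$ and $s'=(l,v)$.

1) The clocks of value at most $k$, and their differences, compare with every integer in the same way under $u$ and $v$. So $j\mapsto j$ and $j-u(x)\mapsto j-v(x)$, for $j\in\mathbb Z$ and $u(x)\le k$, define an order isomorphism between two periodic discrete sets. Extend it linearly. Each slope is a gap of the second set divided by a gap of the first, and the latter is at most 1. Within a region the order of the points is fixed, so the gaps are positive affine functions of $v$.

2) Follow $w$ and $h(w)$ together, assuming inductively that the same edges have been taken. At instant $t$, the clock $x$ has value $t-\tau_x$, where $\tau_x$ is its last reset time, or $-u(x)$ if it has not been reset. Call $x$ *old* if it has not been reset and $u(x)>k$.

A clock that is not old has value $h(t)-h(\tau_x)$ in the second run. The numbers $a-b$ and $h(a)-h(b)$ compare with every integer in the same way, so atoms without old clocks agree in the two runs. In both runs, an old clock exceeds $k$ and exceeds every clock that has been reset by more than $k$. Its difference with a clock that has not been reset keeps its initial value.

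Thus the states at $t$ and $h(t)$ are always equivalent, and the same edges and corresponding delays are available. The inverse map is given by $h^{-1}$.

A clock of value at least $\delta$ in the first run has value at least $c(h)\delta$ in the second. For old clocks this holds because $k\ge1\ge\delta$. Hence $h$ turns $\delta$-proper behaviors into $c(h)\delta$-proper ones, and Property 1 applies. ∎

**Lemma 2 (Compact Sets).** If $s\in W_\delta$ with $\delta>0$, then every compact subset of $[s]$ lies in $W_{\delta'}$ for some $\delta'>0$.

*Proof.* We may assume $\delta\le1$. By Lemma 1, take $\delta'$ to be $\delta$ times the minimum of $\mathrm{sep}$ on the subset. ∎

The next three lemmas concern a finite game built from a gap game.

**Definition 8 (Marker Game).** The set $\Gamma$ of *markers* consists of $\bot$, $\top$, two new registers $m_1,m_2$, and new registers $r^-,r^+$ for each nonconstant $r\in R$. Put $\bot^\pm=\bot$ and $\top^\pm=\top$.

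A configuration is a pair $(q,o)$, where $o$ is a type on $R\cup\Gamma$ that extends $o(q)$. The configuration $\iota(q)$ has $r^-=r=r^+$ for all $r$, and $m_1=m_2=\bot$. At each configuration Eve selects one of two kinds of step.

- *Marker step.* Eve picks a nonconstant marker $g$ and an instruction $g:=a$ or $g:=\mathrm{mid}(a,b)$, with $a,b\in\Gamma\setminus\{g\}$. The second instruction requires $a<b$, with no member of $\Gamma\setminus\{g\}$ strictly between them. Adam then picks a type that agrees with $o$ outside $g$ and has $g=a$, respectively $a<g<b$.
- *Game step.* This is allowed only if each claim $(a,b)$ of $q$ is *certified*, meaning that $a\le g<g'\le b$ in $o$ for some markers $g,g'$. The owner of $q$ picks an edge $(q,r,q')$ and a type that extends $o(q')$ and agrees with $o$ outside $r$.

A *left thread* of a play is a sequence $g_0,g_1,\dots$ of markers with the following property. If step $i$ executes $g_i:=a$ or $g_i:=\mathrm{mid}(a,b)$, then $g_{i-1}=a$; otherwise $g_{i-1}=g_i$. Step $i$ is a *jump* of the thread if it executes $g_i:=\mathrm{mid}(a,b)$. *Right threads* are defined in the same way, except that $g_{i-1}=b$ at jumps.

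Eve wins a play if infinitely many game steps enter $F$ and every thread has finitely many jumps. ∎

**Lemma 3 (Bounded Threads).** The marker game can be solved in time $(|Q|\,|R|^{|R|})^{O(|R|)}$. In that time one also obtains $B\le|Q|\,|R|^{O(|R|)}$ such that, wherever Eve wins, she has a winning strategy under which every finite thread has at most $B$ jumps.

*Proof.* Label a marker step by its instruction, and a game step by whether it enters $F$. The label sequences lost by Eve are accepted by a nondeterministic Büchi automaton with $O(|R|)$ states. It either guesses a thread and accepts at its jumps, or guesses a point after which $F$ is never entered.

We use two published facts. A Büchi automaton with $m$ states can be converted into a deterministic parity automaton with $m^{O(m)}$ states and $O(m)$ priorities [17]. Parity games with $V$ vertices and $d$ priorities are positionally determined and solvable in time $V^{O(d)}$ [18].

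The product of the marker game with the complemented parity automaton has $V\le|Q|\,|R|^{O(|R|)}$ vertices and $O(|R|)$ priorities. This gives the time bound.

Fix a positional winning strategy in the product, and put $B=V|\Gamma|$. If a finite thread had more than $B$ jumps, two of them would end at the same product vertex and the same marker. Repeating the part between them forever would give a play that follows the strategy and has a thread with infinitely many jumps. This is impossible. ∎

**Lemma 4 (From Markers to a Margin).** If Eve wins the marker game from $\iota(q)$, then she wins the gap game from every position $(q,\nu_0)$ with margin $\gamma(\nu_0)4^{-B}$.

*Proof.* Eve runs the strategy of Lemma 3 alongside the gap game. She extends the current valuation $\nu$ to the markers, starting with the values prescribed by $\iota(q)$. She keeps the type in the marker game equal to the type of $\nu$, as follows.

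- In a marker step she executes the instruction, reading mid as the arithmetic mean. She takes the resulting type as Adam's answer.
- In a game step of her own, she realizes the prescribed type by density.
- In a game step of Adam, she takes his actual edge and the resulting type as his choice.

The marker play is winning. It therefore has infinitely many game steps, and $F$ is visited infinitely often.

At any time, exactly one finite left thread and one finite right thread end at a given marker $g$. Let $\lambda(g)$ and $\mu(g)$ be their numbers of jumps. We show by induction that all markers $g,g'$ with $\nu(g)<\nu(g')$ satisfy

$$\nu(g')-\nu(g)\ \ge\ \gamma(\nu_0)\,2^{-\lambda(g)-\mu(g')}. \tag{1}$$

This holds initially. Game steps do not affect it, and $g:=a$ copies the value together with both counts.

After $g:=\mathrm{mid}(a,b)$ we have $\lambda(g)=\lambda(a)+1$ and $\mu(g)=\mu(b)+1$. A marker $g'$ above $g$ has $\nu(g')\ge\nu(b)$, because no other marker lies strictly between $a$ and $b$. Therefore

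$$\nu(g')-\nu(g)\ \ge\ \tfrac12\bigl(\nu(g')-\nu(a)\bigr)\ \ge\ \gamma(\nu_0)\,2^{-\lambda(a)-1-\mu(g')}.$$

Markers below $g$ are handled symmetrically. This proves (1).

All counts are at most $B$, so distinct marker values differ by at least $\gamma(\nu_0)4^{-B}$. Every position of the gap game is left by a game step, and at that moment its claims are certified. Hence they hold with this margin. ∎

**Lemma 5 (From a Margin to Markers).** If Eve wins the gap game from $(q,\nu_0)$ with margin $\delta>0$, then she wins the marker game from $\iota(q)$.

*Proof.* Fix a finite set $P\subseteq[0,1]$ that contains the values of $\nu_0$ and whose consecutive points are at most $\delta/3$ apart. Eve simulates a play of the gap game that follows her winning strategy. She also gives each marker a private value in $P$, initially as prescribed by $\iota(q)$. Write $\nu$ for all these values.

To *move* $g$ to $p\in P$, she copies another marker of value $p$ if there is one. Otherwise she plays $g:=\mathrm{mid}(a,b)$, where $a$ and $b$ are nearest to $p$ on either side among the other markers. In both cases she records $\nu(g)=p$. The type thus always orders the markers as their values do.

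Call $r\in R$ *pinned* if

- $\nu(r^-)\le\nu(r)\le\nu(r^+)$,
- no point of $P$ lies strictly between $\nu(r^-)$ and $\nu(r^+)$, and
- the type compares $r$ with $r^-$ and $r^+$ as their values do.

Every marker then has value at most $\nu(r^-)$ or at least $\nu(r^+)$. By transitivity, the type compares a pinned register with every marker as their values do, whatever Adam has answered.

Eve ensures that all registers are pinned at each position of the simulated play, so that the whole type is that of $\nu$. This holds initially. At such a position, a claim $(a,b)$ satisfies $\nu(b)-\nu(a)\ge\delta$, which gives $a\le a^+<b^-\le b$. So all claims are certified. It remains to perform the next move and restore pinning.

*Eve's vertex.* Her strategy chooses an edge and a value $v$ for a register $r$. She moves $m_1$ to the largest point of $P$ that is at most $v$, and $m_2$ to the smallest that is at least $v$. All registers stay pinned. She makes the game step with the type obtained by giving $r$ the value $v$. She then plays $r^-:=m_1$ and $r^+:=m_2$, which leave Adam no choice. Now $r$ is pinned again.

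*Adam's vertex.* Eve calls a game step, and Adam chooses an edge $(q_1,r,q_2)$ and a type. The new value of $r$ is left undetermined for the moment. Eve moves $r^-$ to 0 and $r^+$ to 1. While some $p\in P$ lies strictly between $\nu(r^-)$ and $\nu(r^+)$, she moves $m_1$ to $p$. If Adam's answer has $m_1\le r$, she plays $r^-:=m_1$, and otherwise $r^+:=m_1$.

This loop ends because $P$ is finite, and it keeps $r^-\le r\le r^+$ in the type. The other registers have stayed pinned, so outside $r$ the type is that of $\nu$. By density, some value of $r$ realizes the whole type. That value gives $R$ the type $o(q_2)$, so Eve can enter it as Adam's move in the simulated play. Now $r$ is pinned.

The simulated play is infinite and follows a winning strategy, so it visits $F$ infinitely often. Along a left thread, the private value increases strictly at jumps and is otherwise unchanged. Along a right thread, it decreases strictly at jumps and is otherwise unchanged. Since $P$ is finite, every thread has finitely many jumps. ∎

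The last two lemmas connect gap games with the plant.

**Definition 9 (Challenge Game $H_\delta$).** A round starts at a state $s$. Adam selects one of three challenges, which determines the next state.

- **(C1)** He picks an uncontrollable event enabled at $s$ and moves to its target.
- **(C2)** He picks a delay $\Delta\le1$ possible at $s$. Eve either accepts it and sets $\Delta'=\Delta$, or names $\Delta'\le\Delta$ and a forcible event $f$ that is enabled and $\delta$-ready at $s+\Delta'$. Adam moves to a state of $s+[0,\Delta']$ or, if $f$ was named, to the $f$-successor of $s+\Delta'$.
- **(C3)** If $s$ is unmarked, he may ask Eve for an enabled event or a possible delay $\Delta\le1$. If he moves to its target, the round is *idle*. In the case of a delay he may instead move to $s+t$ with $0\le t<\Delta$.

Eve wins if infinitely many rounds are not idle. ∎

The delay 0 ensures that neither player is ever stuck. Asking for a path from which the opponent may deviate, as in (C3), is a device known from obliging games [19].

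**Lemma 6 (Challenges).** Eve wins $H_\delta$ from $s$ iff $s\in W_\delta$.

*Proof.* From $W_\delta$, conditions (X1) and (X2) let Eve stay in $W_\delta$ under (C1) and (C2). Under (C3), she considers the paths to a marked state in $G|W_\delta$ whose delays are all at most 1. She offers the first transition of such a path with the fewest transitions. This number drops in every idle round, so she wins.

Conversely, let $Y$ be her winning set. Every round played under a winning strategy starts in $Y$, which gives (X1).

For (X2), let $s\in Y$, and let $\Delta$ be possible at $s$ with $s+[0,\Delta]\not\subseteq Y$. Take the largest integer $j\le\Delta$ with $s+[0,j]\subseteq Y$. At $s+j$, the delay $\min(1,\Delta-j)$ leaves $Y$, so a winning strategy cannot accept it. Its answer, preceded by the delay $j$, is the required witness.

For (X3), let Adam play idle rounds as long as the state is unmarked. Against a winning strategy this ends at a marked state. All intermediate states of the offered delays are in $Y$, because Adam could have moved to them. So $Y$ is $\delta$-proper, and $Y\subseteq W_\delta$. ∎

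**Lemma 7 (Encoding).** In exponential time one can build a gap game with $n+O(1)$ registers in which every state is represented by a position. For $0<\delta\le1$ and any position that represents $s$ at the start of a round,

$$\text{Eve wins with margin }\delta\ \Longrightarrow\ s\in W_\delta\ \Longrightarrow\ \text{Eve wins with margin }\delta/2 .$$

The state $s_0$ is represented by a position with $\gamma(\nu)=1$.

*Proof.* Describe $(l,u)$ by a current instant $t$ and the instants $\tau_x=t-u(x)$. A round of $H_\delta$ chooses at most three further instants in $[t,t+1]$. For each of these $n+4$ instants $\tau$, a register $\langle\tau\rangle$ holds its fractional part. A dummy register is written in moves that make only a discrete choice.

A vertex records:

- the location, the stage of the round, and the plant edge chosen in it, if any;
- the type of the registers, with all fractional parts below $\top$;
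- the differences between the integer parts of $t$ and the $\tau_x$, taken pairwise and clipped to $[-k-1,k+1]$;
- the offset $\lfloor t'\rfloor-\lfloor t\rfloor$ of each instant $t'$ chosen in the round.

There are exponentially many such records. If $\lfloor a\rfloor-\lfloor b\rfloor\ge k+1$, then $a-b>k$. So the record determines the truth of every atom at every chosen instant. It also determines the order of the chosen instants and whether they lie in $[t,t+1]$. By density, it determines which records an intermediate instant can have, and hence whether the invariant holds throughout a delay.

Choosing an instant amounts to choosing an offset and writing one register. Advancing $t$ adds a nonnegative offset to the nonnegative numbers $\lfloor t\rfloor-\lfloor\tau_x\rfloor$, which is compatible with clipping. Resetting $x$ copies the data of $t$ to $\tau_x$. The vertices that close a non-idle round form $F$. This reproduces every rule of $H_\delta$ except readiness.

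Suppose that Eve names $f$ at instant $t'$. For each $x\in D(f)$ in turn, put $d=\lfloor t'\rfloor-\lfloor\tau_x\rfloor$. The value of $x$ at $t'$ is $d+\nu\langle t'\rangle-\nu\langle\tau_x\rangle$. The record distinguishes three cases.

- If $d\ge2$, the value exceeds 1, and nothing is claimed.
- If $d=0$, the game visits a vertex with the claim $(\langle\tau_x\rangle,\langle t'\rangle)$.
- If $d=1$, Eve chooses between the claims $(\langle\tau_x\rangle,\top)$ and $(\bot,\langle t'\rangle)$. The value of $x$ is the sum of these two gaps.

If the claims hold with margin $\delta$, then $f$ is $\delta$-ready. If $f$ is $\delta$-ready, then Eve can make them hold with margin $\delta/2$. Lemma 6 now gives both implications. For $s_0$, take $t=0$ and set all nonconstant registers to 0. ∎

## Appendix B. Proofs of Properties and Theorems

### A. Proof of Property 1

A state that satisfies (X1)–(X3) relative to $X$ also satisfies them relative to any $X'\supseteq X$. For (X2), note that a delay that leaves $X'$ also leaves $X$. So the union $W_\delta$ of all $\delta$-proper sets is $\delta$-proper. Lowering $\delta$ only weakens (X2), which gives monotonicity.

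If $s\in W_\delta$, then (X1)–(X3) give (P1)–(P3) for $\mathcal L(G|W_\delta,s)$.

Conversely, let $K$ be a $\delta$-proper behavior from $s$, and put $X=\{s\cdot w:w\in K\}$. By Definition 2, $X$ contains the intermediate states of all delays in $K$. Hence $K\subseteq\mathcal L(G|X,s)$. Conditions (P1) and (P3) give (X1) and (X3). If a possible delay $\Delta$ from $s\cdot w$ leaves $X$, then $w\Delta\notin K$, and (P2) gives (X2). So $X\subseteq W_\delta$, and $K\subseteq\mathcal L_\delta(s)$. ∎

### B. Proof of Property 2

Let $Q_+$ be the set of vertices $q$ such that Eve wins the marker game from $\iota(q)$. Lemma 3 gives the running time and $B$. The two assertions are Lemmas 5 and 4. ∎

### C. Proof of Property 3

1) Let $s+[0,\Delta]\subseteq W_\delta$ with $0<\delta\le1$. Suppose that $s'\sim s$ and $s'+\Delta'\sim s+\Delta$. Lemma 1 gives a time change $h$ with
$$s'+[0,h(\Delta)]\subseteq W_{c(h)\delta}\quad\text{and}\quad s'+h(\Delta)\sim s'+\Delta'.$$
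If $\Delta'\le h(\Delta)$, we are done. Otherwise, by convexity, the segment from $s'+h(\Delta)$ to $s'+\Delta'$ is a compact subset of one region. Lemma 2 and monotonicity show that $(s',\Delta')$ is sustainable.

2) Given regions $\rho,\rho'$ of states, pick a rational $s\in\rho$. All pairs $s+t$ with $t>k$ are equivalent. By Lemma 1, $(\rho,\rho')$ is therefore sustainable iff $(s,\Delta)$ is sustainable for some $\Delta\le k+1$ with $s+\Delta\in\rho'$.

If no such delay is possible at $s$, reject the pair. Otherwise, add an opening round to the game of Lemma 7. In it, Eve picks such a delay $\Delta$, and Adam picks a state of $s+[0,\Delta]$ at which the ordinary rounds begin. The encoding is the same, with offsets up to $k+1$.

By Lemma 7, Eve wins this game with some positive margin iff $(\rho,\rho')$ is sustainable. Since $|Q|$ is exponential and $|R|=n+O(1)$, Property 2 decides this in exponential time. There are exponentially many pairs.

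3) Apply Property 2 to the game of Lemma 7, and put $N=2B$. If $\mathcal L_+\neq\emptyset$, then Eve wins with a positive margin from the position for $s_0$, where $\gamma(\nu)=1$. She then wins with margin $2^{-N}$, so $s_0\in W_{2^{-N}}$. ∎

### D. Proof of Theorem 1

After scaling, readiness depends only on the region. Let $X$ be a union of regions. By Lemma 1, equivalent states have corresponding paths that pass through the same regions in the same order. So the states of $X$ that violate one of (X1)–(X3) form a union of regions.

These regions can be found on the finite region graph. Condition (X1) concerns single edges, and (X3) is reachability. For (X2), list the regions visited as time passes within the invariant. If one lies outside $X$, then some region before the first such one must have a ready forcible event into $X$.

Each iteration but the last removes a region, which gives the time bound. By the first observation in Appendix B-A, no state of $W_\delta$ is ever removed. The final set is $\delta$-proper, so it equals $W_\delta$.

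By determinism, $S_\delta$ and $G$ take the same edges in their product. The new invariants admit exactly the transitions of $G|W_\delta$. Property 1 completes the proof. ∎

### E. Proof of Theorem 2

By Property 1, a supervisor exists for some $\delta>0$ iff $(s_0,0)$ is sustainable. Property 3 gives membership in EXPTIME and the number $N$.

For hardness we use countdown games. Such a game has a finite graph with edges $(p,d,p')$, where $d$ is a positive integer, and an initial configuration $(p_0,c_0)$. Numbers are in binary. At $(p,c)$, player 1 picks a label $d\le c$ of an edge leaving $p$. Player 2 then picks an edge $(p,d,p')$, and the game moves to $(p',c-d)$. Player 1 wins iff the counter reaches 0. Deciding the winner is EXPTIME-complete [20].

Build a plant with clocks $x,y$ and no forcible events. It has a location $p$ with invariant $x=0$ for each vertex, and a location $(p,d)$ with invariant $x\le d$ for each label $d$ leaving $p$. The initial location is $p_0$. The only marked location is an additional sink with invariant *true*. The edges, each with its own event, are:

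- a controllable edge from $p$ to each $(p,d)$;
- for each $(p,d,p')$, an uncontrollable edge from $(p,d)$ to $p'$ with guard $x=d$ that resets $x$;
- a controllable edge from each $p$ to the sink with guard $y=c_0$.

Consider the state at $p$ with $y=i\in\mathbb N$. It is blocking if $i>c_0$, and it belongs to $W_\delta$ if $i=c_0$. If $i<c_0$, it belongs to $W_\delta$ iff, for some label $d$ leaving $p$, all its $d$-successors with $y=i+d$ do.

By downward induction on $i\le c_0$, the state is in $W_\delta$ iff player 1 wins from $(p,c_0-i)$. This holds for every $\delta$, which proves hardness. ∎

### F. Proof of Theorem 3

The time bound follows from Property 3. The automaton $S_+$ copies the resets of $G$, and it enters a location $\rho$ only when the plant is at a state $s\in\rho$. By part 1 of Property 3, the invariant of $\rho$ holds at $s+t$ iff $(s,t)$ is sustainable. Hence $S_+$ permits a total delay $\Delta$ from $s$ iff $(s,\Delta)$ is sustainable. It permits an enabled plant event with target $s'$ iff $(s',0)$ is sustainable.

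Cut a plant word at its events into finitely many stretches of time, including those of length 0. The word belongs to $\mathcal L(S_+\|G)$ iff every stretch is sustainable. Taking the least of the finitely many response times involved, this holds iff the word belongs to $\mathcal L_\delta$ for some $\delta>0$.

Finally, each nonempty $\mathcal L_\delta$ is $0$-proper, and (P1)–(P3) are preserved under unions. ∎

### G. Proof of Theorem 4

If $\mathcal L_+=\mathcal L_{1/2}$, this behavior is the largest member, and $S_{1/2}$ generates it.

Conversely, a largest member must equal $\mathcal L_+$. Then $\mathcal L_+=\mathcal L_\delta$ for some $\delta>0$. We show that $\mathcal L_+$ satisfies (P2) with response time $1/2$, so that $\mathcal L_+=\mathcal L_{1/2}$ by Property 1.

Every time change matches $s_0\sim s_0$. By Lemma 1, applied to $h$ and $h^{-1}$, we get $h(\mathcal L_+)=\mathcal L_+$ for every $h$. Membership in $\mathcal L_+$ is also unaffected by splitting or merging consecutive delays.

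Let $w\in\mathcal L_+$ have duration $t$, and let $w\Delta\in\mathcal L(G,s_0)\setminus\mathcal L_+$. Put
$$d=\sup\{\Delta':w\Delta'\in\mathcal L_+\}\le\Delta .$$
Choose $\Delta_1\ge d-\frac14$ with $w\Delta_1\in\mathcal L_+$. After $w\Delta_1$, the delay $\Delta-\Delta_1$ is refused.

An interval of length less than 1 can be shrunk arbitrarily by a time change. So we can choose $h$ with
$$h(t+d)-h\bigl(t+d-\tfrac34\bigr)<\delta. \tag{2}$$

Apply (P2), with response time $\delta$, to $h(w\Delta_1)$ and the image of the refused delay. Pull the witness back by $h^{-1}$. This gives $\Delta'\in[\Delta_1,d]$ and $f\in\Sigma_{for}$ with $w\Delta'f\in\mathcal L_+$ and
$$h(t+\Delta')-h(\tau_x)\ge\delta\quad\text{for all }x\in D(f).$$
Here $\tau_x$ is the last reset time of $x$ in $w$, or 0 if there is none. By (2), $\tau_x<t+d-\frac34$. The value of $x$ after $w\Delta'$ is therefore $t+\Delta'-\tau_x>\frac12$, as required.

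For the decision procedure, $\mathcal L_+=\mathcal L_{1/2}$ holds iff every plant state reached under $S_+$ lies in $W_{1/2}$. After doubling all constants, $W_{1/2}$ is a union of regions, computed by Algorithm 1. The automaton $S_+$ has exponentially many locations and the same clocks as $G$. Its region graph with doubled constants thus has exponential size, and a search of this graph decides the condition. ∎

### H. Proof of Theorem 5

Let $s(j,\alpha,\eta)$ denote any state at $l_0$ with
$$x=0,\qquad y=1-\eta,\qquad e=2j+\alpha,$$
where $0\le j\le M$, $\alpha,\eta\ge0$ and $\alpha+\eta\le1$. The value of $z$ is irrelevant, since $z$ is reset before it is read. The initial state is $s(0,0,1)$. We prove by downward induction on $j$ that
$$s(j,\alpha,\eta)\in W_\delta\iff\eta\ge2^{M-j}\delta .$$

No forcible event leaves $l_0$. So every delay $t\in[0,\eta]$ must be permitted there, and meanwhile $e\in[2j,2j+1]$.

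*Base case.* For $j=M$, only *test* is enabled. It leads to $l_4$ with $x=t$ and $y=1-\eta+t$. The states of $l_4$ with $y>1$ are blocking, so *fire* must preempt time while $y\le1$, that is, while $x\le\eta$. It can be $\delta$-ready by then iff $\eta\ge\delta$.

*Induction step.* For $j<M$, only *cut* is enabled. Measure time from the entry into $l_0$, and let the cut occur at time $t\in[0,\eta]$. There are two continuations.

- The event *left* at time $1+t$ and *back* at time 2 lead to $s(j+1,\alpha,t)$.
- The event *right* at time $1+\eta$ and *back* at time $2+t$ lead to $s(j+1,\alpha+t,\eta-t)$.

Every path to $l_5$ passes through one of these two states. The supervisor can select the first by forcing *left* and disabling *right*. It can select the second by disabling *left*. So the state after the cut is in $W_\delta$ iff
$$\max(t,\eta-t)\ge2^{M-j-1}\delta .$$
This holds for all $t\in[0,\eta]$ iff $\eta\ge2^{M-j}\delta$.

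Taking $j=0$ and $\eta=1$ proves the equivalence in the theorem. The size bound holds because only the constant $2M$ depends on $M$. ∎
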